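\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Yev}{\mathsf{Y}}
\newcommand{\Uev}{\mathsf{U}}
\newcommand{\push}{\mathrm{push}}
\newcommand{\pop}{\mathrm{pop}}

\title{\LARGE\bf Distributed Stabilization over Time-Varying Graphs:\\ Beyond the Age-of-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider feedback stabilization of a discrete-time LTI plant whose sensors and actuators are spread over the nodes of a time-varying directed graph. The noise has a known bound, the graph sequence is chosen adversarially from a given shift-invariant set, and the nodes may use deterministic nonlinear rules with unlimited memory and messages. We prove that stabilization is possible if and only if one of an explicit sequence of linear programs has value less than one. The same programs determine the best decay rate. The answer is not determined by the age of the measurements available at each node, because the actuators must also coordinate. For example, if one sensor broadcasts to $m$ actuators, and at each time-step any $f$ or fewer of them may receive nothing ($1\le f\le m$), then a scalar plant with pole $a$ is stabilizable exactly when $|a|<(2m-f)/f$. No terminating test can replace our condition: for every fixed $|a|>1$, stabilizability of a scalar plant by four nodes is undecidable when the graph sequences are generated by a finite automaton. Joint strong-connectivity removes these obstacles. Under it, every jointly controllable and observable noise-free plant can be driven to zero in finite time, with one state estimate and two bounded counters per node, and without knowledge of the connectivity window.
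\end{abstract}

\section{Introduction}
A single controller can stabilize an LTI plant exactly when the plant is stabilizable and detectable, and it can do so by feeding back the output of an observer. This is a principal reason for studying distributed observers. For time-varying graphs, Mitra, Richards, Bagchi and Sundaram \cite{source,journal} showed that estimation can be organized around the age-of-information: nodes that keep their freshest data can track any jointly observable autonomous plant over any jointly strongly-connected sequence of graphs. Their motivating question was how little must be assumed about the sensors and the network. We ask this question for the closed loop. Given a plant and a set of possible graph sequences, when does a stabilizing distributed controller exist, and is it still enough to know how old each node's data are?

For fixed information patterns the theory is well developed. Without communication, the obstructions are the fixed modes for LTI controllers \cite{wangdavison} and the quotient fixed modes for general controllers \cite{kobayashi,gong}; see also \cite{parksahai}. A fixed strongly-connected graph removes them \cite{liu}, and \cite{zhao} gives a recent distributed design. Results for jointly connected graphs, such as \cite{source,journal,chen}, concern observers and consensus. We know of no necessary and sufficient condition for distributed stabilization of a general plant over a general set of graph sequences.

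The main \textbf{contribution} of this paper is such a condition, together with a proof that it cannot be made effective. We work with bounded noise, deterministic controllers, and worst-case switching within a shift-invariant set.
\begin{enumerate}
\item[(i)] We define a number $\gamma^*$ through a sequence of linear programs. Some controller keeps the state and inputs bounded if and only if $\gamma^*<1$. In that case $\gamma^*$ is the infimum of the achievable decay rates, when the noise bound is known (Theorem \ref{thm:main}). Nothing is assumed about the plant or about connectivity.
\item[(ii)] For scalar plants the condition is a threshold on the pole. We compute it for a broadcasting sensor with receiver failures. For link failures in a bidirectional graph, we determine from cuts whether it is trivial, finite or infinite (Theorem \ref{thm:threshold}). Networks with identical ages can have different thresholds (Section \ref{sec:example}).
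\item[(iii)] When the graph sequences are generated by a finite automaton, stabilizability is undecidable, already for a fixed scalar plant with $|a|>1$, four nodes, one sensor and two actuators (Theorem \ref{thm:undecidable}).
\item[(iv)] Under the assumptions of \cite{source} and joint controllability, a controller with the dimension of the state and two bounded counters per node achieves finite-time convergence without noise, and bounded errors with bounded noise (Theorem \ref{thm:token}).
\end{enumerate}

Several ideas in the proofs have earlier sources. Finite-horizon hierarchies are used for centralized switched systems in \cite{leedullerud}, and our linear programs use purified outputs \cite{bental}. Signaling through the plant appears in \cite{kobayashi,sahaimitter}. The coordination obstacle is a quantitative form of the coordinated attack problem \cite{halpernmoses}. Chains of indistinguishable executions are standard in that literature \cite{santoro}, and the threshold $3$ in our example mirrors the optimal contraction rate $1/3$ for two-agent consensus \cite{fuegger}. Undecidability is known for distributed synthesis with discrete specifications \cite{pnueli,berwanger} and for switched linear systems \cite{blondel,jungers}. In the latter results the computation is encoded in the system matrices, whereas our plant is a fixed scalar LTI system. Our reduction starts from Hooper's theorem \cite{hooper}, following Kari's use of it for tilings of the hyperbolic plane \cite{kari}, but needs a different, reversible encoding. The controller in (iv) combines the keep-the-freshest rule of \cite{source} with token passing \cite{dijkstra}, which has been used for estimation in \cite{balthazar}.

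\section{Problem Formulation and Background}
Nodes $i\in\mathcal V=\{1,\dots,N\}$ act on and measure the plant
\begin{equation}
x[k+1]=Ax[k]+\sum_{i\in\mathcal V}B_iu_i[k]+w[k],\qquad y_i[k]=C_ix[k]+v_i[k],
\label{eqn:plant}
\end{equation}
where $x[k]\in\mathbb R^n$ and $k\in\mathbb N=\{0,1,\dots\}$. We allow $B_i=0$ and $C_i=0$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm.

At time-step $k$ the nodes communicate over a directed graph $\mathcal G[k]$. The neighbors $\mathcal N_i[k]$ of node $i$ are the nodes with an edge to $i$. A \emph{network model} is a non-empty set $\Sigma$ of sequences $\sigma=(\mathcal G[0],\mathcal G[1],\dots)$ that is shift-invariant: deleting the first graph of a member gives a member. The finite set of its prefixes of length $L$ is $\Sigma_L$. The designer knows the plant and $\Sigma$, but not $\sigma$.

In each time-step a node measures, broadcasts, receives its neighbors' messages together with their labels, and then applies its input. It is not told who received its broadcast. The most that it can know is therefore
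\[
I_i[k]=\big(j,\,y_j[k],\,I_j[k-1]\big)_{j\in\mathcal N_i[k]\cup\{i\}},\qquad I_j[-1]=\emptyset .
\]
A \emph{distributed controller} specifies each $u_i[k]$ as a Borel function of $I_i[k]$.

We use one weak and one strong notion of success.
\begin{itemize}
\item The plant is \emph{stabilizable over} $\Sigma$ if there are $\delta,\bar c>0$ and a distributed controller such that $\|x[k]\|,\|u_i[k]\|\le\bar c$ for all $i$, $k$ and $\sigma\in\Sigma$, whenever $x[0]$ and all noise terms have norm at most $\delta$.
\item A rate $\rho\in(0,1)$ is \emph{achievable} if there is a constant $c$ such that, for every $\delta>0$, some distributed controller guarantees
\begin{equation}
\|x[k]\|+\max_i\|u_i[k]\|\le c\big(\rho^k\|x[0]\|+\delta\big)
\label{eqn:iss}
\end{equation}
for all $k$, $x[0]$ and $\sigma\in\Sigma$, whenever all noise terms have norm at most $\delta$.
\end{itemize}

\paragraph{Views.} Information travels through the plant as well as through the network. Let
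\[
d_{jl}=\min\{d\ge1: C_jA^{d-1}B_l\ne0\}\in\{1,\dots,n\}\cup\{\infty\}.
\]
Given $\sigma$, form an acyclic graph with a vertex $\Yev_j[k]$ for each measurement and a vertex $\Uev_i[k]$ for each input. The parents of $\Uev_i[k]$ are $\Yev_j[k]$ and $\Uev_j[k-1]$ for $j\in\mathcal N_i[k]\cup\{i\}$. The parents of $\Yev_j[k]$ are $\Uev_l[k-d_{jl}]$ for $l\in\mathcal V$. Vertices with negative times are omitted. The \emph{view} $P_i[k]$ is the labeled subgraph formed by $\Uev_i[k]$ and its ancestors. It depends on $\sigma$, and not on the values of any signal. A view determines the views of all the input vertices in it, and
\begin{equation}
C_jA^{s-1-r}B_l\ne0,\ \ 0\le r<s\quad\Longrightarrow\quad \Uev_l[r]\text{ is an ancestor of }\Yev_j[s].
\label{eqn:ancestor}
\end{equation}

\paragraph{Plans.} A \emph{plan} $K$ of horizon $L$ assigns a matrix $K(P)$ to every view $P=P_i[k]$ that occurs in $\Sigma$ with $k<L$. This matrix must have the form
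\begin{equation}
K(P)=\sum_{\Yev_j[s]\in P}M_{j,s}(P)\,C_jA^s .
\label{eqn:plan}
\end{equation}
Without noise, the inputs $u_i[k]=K(P_i[k])x[0]$ would give $x[L]=\Phi_K(\sigma)x[0]$, where
\[
\Phi_K(\sigma)=A^L+\sum_{k=0}^{L-1}\sum_{i\in\mathcal V}A^{L-1-k}B_iK(P_i[k]).
\]
Define
\begin{equation}
\gamma_L=\min_K\max_{\sigma\in\Sigma_L}\|\Phi_K(\sigma)\|,\qquad \gamma^*=\inf_{L\ge1}\gamma_L^{1/L}.
\label{eqn:gamma}
\end{equation}
Plans form a finite-dimensional linear space and $\Phi_K$ is affine in $K$. Hence $\gamma_L$ is the value of a linear program. A plan is not yet a controller, since a view may contain measurements and edges that were never reported to the node over the network.

The following assumption from \cite{source} is used only in Sections \ref{sec:tokenalg} and \ref{sec:tokenproof}.
\begin{assumption}[Joint Strong-Connectivity]
\label{assump}
For some integer $T\ge1$ and all $k\in\mathbb N$, the union of $\mathcal G[kT],\dots,\mathcal G[(k+1)T-1]$ is strongly-connected.
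\end{assumption}

\section{Illustrative Example}
\label{sec:example}
Consider the plant
\begin{equation}
x[k+1]=ax[k]+u_1[k]+u_2[k]+w[k],\qquad y_3[k]=x[k]+v_3[k].
\label{eqn:example}
\end{equation}
Nodes 1 and 2 are actuators and measure nothing. Node 3 is a sensor and has no input. Node 4, the \emph{beacon}, has neither measurements nor inputs.

In the first network model, the sensor reaches node 1, node 2, or both at each time-step, and there are no other edges. Thus some actuator always holds the current measurement. However, it does not know whether the other actuator holds it too. If every recipient applies $-ay_3[k]$, they may correct twice. The compromise $-\frac23ay_3[k]$ gives the closed-loop coefficient $\pm a/3$, and works for $|a|<3$. Theorem \ref{thm:threshold} shows that no controller works for $|a|\ge3$.

In the second model, we add an edge from the beacon to node 2 exactly when the sensor reaches node 1. Node 1 now applies $-ay_3[k]$ whenever it can, and node 2 does so only when it does not hear the beacon. The closed-loop coefficient is zero for every $a$.

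Every measurement reaches every node at the same time in the two models. Consequently, no condition on the ages of the measurements can characterize stabilizability.

\section{Algorithms}
\subsection{A controller for a general network model}
\label{sec:generalalg}
This controller implements a plan $K$ of horizon $L$. Each node perturbs its input slightly, so that the sensors affected by that input can decode what the node knew. We scale all signals so that $\delta=1$.

Fix $\varepsilon\in(0,1)$, and let $\mathcal Q=\{0\}\cup\{\pm(1+\varepsilon)^p:p\in\mathbb N\}$. Rounding a number $z$ towards zero to an element of $\mathcal Q$ changes it by at most $\varepsilon|z|+1$. A \emph{record} $R$ of node $i$ consists of a view $P=P_i[k]$ with $k<L$, and a vector $q_{j,s}$ with entries in $\mathcal Q$, of the same dimension as $y_j$, for each $\Yev_j[s]\in P$. Its size and nominal input are
\[
|R|=\max\Big\{1,\max_{j,s}\|q_{j,s}\|\Big\},\qquad \bar u(R)=\sum_{\Yev_j[s]\in P}M_{j,s}(P)\,q_{j,s}.
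\]
Lemma \ref{lem:code} will assign to each record an input $u(R)$ close to $\bar u(R)$.

\begin{itemize}
\item \underline{\textbf{Initialization:}} All inputs are zero for $k<n$. Later time-steps are grouped into blocks of length $L$. In the block starting at $k_0$, views and records refer to the shifted sequence $\mathcal G[k_0],\mathcal G[k_0+1],\dots$.
\item \underline{\textbf{Decoding:}} At time $k=k_0+s$, node $j$ recovers from its own measurements the record used by each node $l$ at time $k-d_{jl}$, if that time is at least $n$. Lemma \ref{lem:implement} shows how.
\item \underline{\textbf{Measurement Update:}} Node $j$ obtains $q_{j,s}$ by rounding
\begin{equation}
y_j[k_0+s]-\sum_{r=0}^{s-1}\sum_{l\in\mathcal V}C_jA^{s-1-r}B_lu_l[k_0+r].
\label{eqn:purified}
\end{equation}
It broadcasts $q_{j,s}$ and all the records of the current block that it has used or decoded.
\item \underline{\textbf{Input:}} Node $i$ assembles the record $R$ formed by $P_i[s]$ and the rounded values in that view, and applies $u(R)$.
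\end{itemize}

\subsection{A controller for jointly strongly-connected graphs}
\label{sec:tokenalg}
Under Assumption \ref{assump} the nodes can take turns, and a much smaller controller suffices. Node $i$ stores an estimate $\hat x_i\in\mathbb R^n$, a turn counter $c_i$ and a timer $h_i$. It \emph{owns} the counter values congruent to $i$ modulo $N$. The gains $F_i$ and $\Lambda_i$ are chosen in Section \ref{sec:tokenproof}.
\begin{itemize}
\item \underline{\textbf{Initialization:}} $\hat x_i=0$, $c_i=1$ and $h_i=0$.
\item \underline{\textbf{Exchange:}} At each time-step node $i$ broadcasts $(c_i,\hat x_i)$. If some neighbor has a larger counter, node $i$ adopts the pair of a neighbor with the largest counter. It then follows one of the next two rules.
\item \underline{\textbf{Passive Nodes:}} If node $i$ does not own $c_i$, it applies $u_i=0$ and sets $\hat x_i\leftarrow A\hat x_i$.
\item \underline{\textbf{Active Node:}} If node $i$ owns $c_i$, it applies $u_i=F_i\hat x_i$ and sets
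\[
\hat x_i\leftarrow A\hat x_i+B_iu_i+\Lambda_i(y_i-C_i\hat x_i),\qquad h_i\leftarrow h_i+1.
\]
If now $h_i=n$, it resets $h_i$ to zero and increments $c_i$.
\end{itemize}
We will show that only $c_i$ modulo $2N$ has to be stored and transmitted.

\section{Main Results and Analysis}
\subsection{The necessary and sufficient condition}
\begin{theorem}
\label{thm:main}
For every plant \eqref{eqn:plant} and every network model $\Sigma$, the following are equivalent.
\begin{enumerate}
\item[(i)] The plant is stabilizable over $\Sigma$.
\item[(ii)] $\gamma^*<1$, that is, $\gamma_L<1$ for some $L$.
\item[(iii)] Some rate $\rho\in(0,1)$ is achievable.
\end{enumerate}
When they hold, every $\rho\in(\gamma^*,1)$ is achievable, and no $\rho<\gamma^*$ is.
\end{theorem}

For necessity, we drive the closed loop with random bounded noise and extract its average linear response to each disturbance. These responses obey the same information constraints as plans, and boundedness makes them square-summable. Concatenating and averaging them then gives a contracting plan (Lemmas \ref{lem:concat} and \ref{lem:linearize}). For sufficiency, we show that signaling costs only a small fraction of the size of the state, plus a constant (Lemmas \ref{lem:code} and \ref{lem:implement}).

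\begin{lemma}
\label{lem:concat}
Let $1\le t<L$, and let $K$ be a plan of horizon $t$. For each view $P=P_i[k]$ with $t\le k<L$, let
\begin{equation}
K'(P)=\sum_{\Yev_j[s]\in P,\ s\ge t}M'_{j,s}(P)\,C_jA^{s-t},
\label{eqn:late}
\end{equation}
and put $\Phi'(\sigma)=A^{L-t}+\sum_{k=t}^{L-1}\sum_iA^{L-1-k}B_iK'(P_i[k])$. Then $\Phi'\Phi_K=\Phi_{K''}$ for a plan $K''$ of horizon $L$. Moreover, $\gamma^*=\lim_L\gamma_L^{1/L}$.
\end{lemma}
\begin{proof}
Set $K''=K$ at times before $t$, and $K''(P)=K'(P)\Phi_K(\sigma)$ from time $t$ on. The identity for $\Phi_{K''}$ is immediate, so it remains to check that $K''$ is a plan. For $\Yev_j[s]\in P$ with $s\ge t$,
\[
C_jA^{s-t}\Phi_K(\sigma)=C_jA^s+\sum_{r<t}\sum_lC_jA^{s-1-r}B_lK(P_l[r]).
\]
By \eqref{eqn:ancestor}, each non-zero term of the sum involves a view $P_l[r]$ that is contained in $P$ and determined by it. Thus $K''(P)$ depends on $\sigma$ only through $P$, and has the form \eqref{eqn:plan}.

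The part of a view at times $t$ and later is a view of the sequence shifted by $t$, which belongs to $\Sigma$. Every plan of horizon $L-t$ therefore supplies a valid $K'$. Hence $\gamma_L\le\gamma_{L-t}\gamma_t$, and Fekete's lemma gives the limit.
\end{proof}

\begin{lemma}
\label{lem:linearize}
If the plant is stabilizable with constants $\delta$ and $\bar c$, then
\[
\gamma_L\le\frac{(\pi n\bar c/\delta)^2}{\sqrt{L-1}}\qquad\text{for all }L\ge2 .
\]
If $\rho$ is achievable, then $\gamma^*\le\rho$.
\end{lemma}
\begin{proof}
Fix a stabilizing controller, and let the measurement noise be zero. Write $\xi_0=x[0]$ and $\xi_t=w[t-1]$ for $1\le t\le L$. Then
\[
y_j[s]=\eta_j[s]+\sum_{r<s}\sum_lC_jA^{s-1-r}B_lu_l[r],\qquad \eta_j[s]=\sum_{t\le s}C_jA^{s-t}\xi_t .
\]
By \eqref{eqn:ancestor} and induction along the acyclic graph, $I_i[k]$ is determined by the view $P=P_i[k]$ and the values $\eta_j[s]$ with $\Yev_j[s]\in P$. So $u_i[k]$ is a Borel function of $(\xi_0,\dots,\xi_L)$ that depends on $\sigma$ only through $P$. This function is unchanged by the translation $\xi_t\mapsto\xi_t+z$ whenever
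\begin{equation}
C_jA^{s-t}z=0\quad\text{for all }\Yev_j[s]\in P\text{ with }s\ge t.
\label{eqn:invisible}
\end{equation}

Let all coordinates of $\xi_0,\dots,\xi_L$ be independent, with density $p(\zeta)=\delta^{-1}\cos^2(\pi\zeta/2\delta)$ on $[-\delta,\delta]$. Let $S_t\in\mathbb R^n$ be obtained by applying $-p'/p$ to each coordinate of $\xi_t$. The coordinates of $S_0,\dots,S_L$ are independent, with mean zero and variance $\pi^2/\delta^2$. Also, $\mathbb E[\xi_rS_t^\top]$ is the identity for $r=t$ and zero otherwise. Define
\[
K^{(t)}(P_i[k])=\mathbb E\big[u_i[k]S_t^\top\big].
\]
The vector $K^{(t)}(P)z$ is minus the integral of $u_i[k]$ against the derivative of the joint density in the direction $z$ of $\xi_t$. This density is continuously differentiable with compact support, and $u_i[k]$ is bounded on that support. If $z$ satisfies \eqref{eqn:invisible}, then $u_i[k]$ is constant on each line in that direction, so the integral vanishes by Fubini's theorem. It follows that $K^{(t)}$ has the form \eqref{eqn:late}, and is zero at times before $t$. In particular, $K^{(0)}$ is a plan.

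For fixed $\sigma$ and $t\le k\le L$, the dynamics give
\[
\Psi(k,t):=\mathbb E\big[x[k]S_t^\top\big]=A^{k-t}+\sum_{r=t}^{k-1}\sum_iA^{k-1-r}B_iK^{(t)}(P_i[r]).
\]
Apply Bessel's inequality to each coordinate of $x[k]$, and use $\|\Psi\|^2\le n\|\Psi\|_F^2$. This yields
\begin{equation}
\sum_{t=0}^k\|\Psi(k,t)\|^2\le Q:=(\pi n\bar c/\delta)^2 .
\label{eqn:bessel}
\end{equation}
For each $1\le t<L$, Lemma \ref{lem:concat} provides one plan whose matrix is $\Psi(L,t)\Psi(t,0)$ for every $\sigma$. Let $K$ be the average of these $L-1$ plans. By \eqref{eqn:bessel} and the Cauchy--Schwarz inequality, for every $\sigma$,
\[
\|\Phi_K(\sigma)\|\le\frac{\sqrt Q}{L-1}\sum_{t=1}^{L-1}\|\Psi(L,t)\|\le\frac{Q}{\sqrt{L-1}} .
\]

Finally, suppose that \eqref{eqn:iss} holds with $\delta=1$. Set all noise to zero and randomize only $x[0]$, using the same density rescaled to $[-b,b]$. The construction of $K^{(0)}$ and the bound \eqref{eqn:bessel} now give $\gamma_L\le\pi nc(\rho^Lb+1)/b$. Letting $b\to\infty$ and then $L\to\infty$ gives $\gamma^*\le\rho$.
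\end{proof}

For $d_{jl}<\infty$, write $G_{jl}=C_jA^{d_{jl}-1}B_l\ne0$. A \emph{selection for node $j$} is a set of records, possibly empty, belonging to distinct nodes $l$ with $d_{jl}<\infty$. Its \emph{signature} is the sum of $G_{jl}u(R)$ over its records $R$, where $l$ is the node to which $R$ belongs.

\begin{lemma}
\label{lem:code}
For every $\Delta>0$, the inputs $u(R)$ can be chosen so that:
\begin{enumerate}
\item[(i)] for each $j$, distinct selections have signatures more than $2\Delta$ apart;
\item[(ii)] $\|u(R)-\bar u(R)\|\le\varepsilon|R|+c_\varepsilon$, where $c_\varepsilon$ does not depend on $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
We choose the inputs greedily, as in the usual construction of Sidon sequences. There are finitely many views with $k<L$. Hence the number of records of size at most $z$ is bounded by a polynomial in $\log z$. List all records as $R_1,R_2,\dots$ in order of non-decreasing size. Then $p$ is bounded by a polynomial in $\log|R_p|$.

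For each node $l$, pick a unit vector $b_l$ outside the kernels of the finitely many non-zero matrices $G_{jl}$. If $R_p$ belongs to node $l$, we set $u(R_p)=\bar u(R_p)+\lambda_pb_l$ for a scalar $\lambda_p$.

Suppose that (i) holds for selections drawn from $R_1,\dots,R_{p-1}$. If two distinct selections from $R_1,\dots,R_p$ both contain $R_p$, its contribution cancels, and they are already separated. There are at most $Np^{2N}$ choices of a node $j$ and two selections of which exactly one contains $R_p$. Each choice excludes an interval of values of $\lambda_p$ of length at most $4\Delta/\|G_{jl}b_l\|$. We can thus preserve (i) with $|\lambda_p|=O(p^{2N})$. This is bounded by a polynomial in $\log|R_p|$, which implies (ii).
\end{proof}

\begin{lemma}
\label{lem:implement}
For a suitable $\Delta$ depending only on the plant, the rules of Section \ref{sec:generalalg} can be carried out by a distributed controller.
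\end{lemma}
\begin{proof}
Let $\sum_{p=0}^n\alpha_pz^p$, with $\alpha_n=1$, be the characteristic polynomial of $A$. For $k\ge n$, the Cayley--Hamilton theorem gives
\begin{equation}
\sum_{p=0}^n\alpha_py_j[k-n+p]=\sum_l\sum_{d=1}^nD_{jl,d}\,u_l[k-d]+e_j[k],\qquad
D_{jl,d}=\sum_{p=0}^{d-1}\alpha_{n-d+1+p}\,C_jA^pB_l .
\label{eqn:arma}
\end{equation}
Here $e_j[k]$ is a fixed linear combination of noise terms, so $\|e_j[k]\|\le\Delta$ for a constant $\Delta$. Note that $D_{jl,d}=0$ for $d<d_{jl}$, and $D_{jl,d}=G_{jl}$ for $d=d_{jl}$.

Assume that the rules have been carried out before time $k$. The inputs $u_l[k-d]$ with $d>d_{jl}$ are either initial zeros or have been decoded by node $j$. After subtracting their contribution from \eqref{eqn:arma}, node $j$ knows, to within $\Delta$, the signature of the records that it must decode. By Lemma \ref{lem:code}(i), it recovers these records, and hence their inputs, exactly. This decoder tests membership in countably many disjoint balls, so it is Borel. On data that cannot occur, the nodes apply zero.

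Node $j$ now knows every input with a non-zero coefficient in \eqref{eqn:purified}, and can compute $q_{j,s}$. It also knows the records of the parents of $\Yev_j[s]$, and its own previous record. Its message therefore describes $\Yev_j[s]$, $\Uev_j[s-1]$ and all their ancestors. By the definition of a view, each node can assemble its record from its own message and those of its neighbors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (iii) implies (i). Lemma \ref{lem:linearize} shows that (i) implies (ii), and that no rate below $\gamma^*$ is achievable.

Now let $\gamma^*<\rho<1$. Choose $L$ with $\gamma_L<\rho^L$, and run the controller of Section \ref{sec:generalalg} with an optimal plan. Consider the block starting at $k_0$, and put $X=\|x[k_0]\|$. In what follows, the constants in $O(\cdot)$ depend only on the plant and the plan. The vector \eqref{eqn:purified} equals $C_jA^sx[k_0]+O(1)$. Therefore $q_{j,s}=C_jA^sx[k_0]+O(\varepsilon X+1)$, and every record used in the block has size $O(X+1)$. By \eqref{eqn:plan} and Lemma \ref{lem:code}(ii),
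\[
u_i[k_0+s]=K(P_i[s])x[k_0]+O(\varepsilon X+1+c_\varepsilon).
\]
The graphs of the block form a member of $\Sigma_L$, so
\[
\|x[k_0+L]\|\le\big(\gamma_L+O(\varepsilon)\big)X+O(1+c_\varepsilon).
\]
Fix $\varepsilon$ so small that the coefficient of $X$ is at most $\rho^L$. Within the block, the state and inputs are $O(X+1+c_\varepsilon)$. Up to time $n$, the state is $O(\|x[0]\|+1)$. Iterating over the blocks gives \eqref{eqn:iss} for $\delta=1$, and scaling gives it for every $\delta>0$.
\end{proof}

\subsection{Explicit thresholds for scalar plants}
In this subsection and the next, $n=1$ and $A=a$. Sensors have $C_j=1$, actuators have $B_i=1$, all other coefficients are zero, and no node is both a sensor and an actuator. Let $\mathcal A$ be the set of actuators, and $m=|\mathcal A|\ge1$.

A view is \emph{blind} if it contains no measurement vertex of a sensor. Define
\begin{equation}
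\epsilon_L=\min_{\phi}\max_{\sigma\in\Sigma_L}\Big|1-\sum_{i\in\mathcal A}\phi_i(P_i[L-1])\Big|,
\label{eqn:shares}
\end{equation}
where the $\phi_i$ range over real functions that vanish on blind views. One can think of $\phi_i$ as the share of the correction supplied by actuator $i$.

For $a\ne0$, the only constraint in \eqref{eqn:plan} is that $K$ vanishes on blind views. Since $P_i[L-1]$ contains and determines the earlier views of node $i$, we get $\gamma_L=|a|^L\epsilon_L$. This identity also holds for $a=0$. The views do not depend on $a$, so Theorem \ref{thm:main} and Lemma \ref{lem:concat} show that
\begin{equation}
\text{the plant is stabilizable}\iff|a|<\theta,\qquad\theta:=\lim_{L\to\infty}\epsilon_L^{-1/L}=\sup_L\epsilon_L^{-1/L}\in[1,\infty].
\label{eqn:theta}
\end{equation}
Moreover, $\gamma^*=|a|/\theta$.

\begin{theorem}
\label{thm:threshold}
Let $\mathcal H$ be a fixed graph on $\mathcal V$.
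\begin{enumerate}
\item[(i)] Suppose that there is one sensor, and that it has an edge in $\mathcal H$ to every actuator. At each time-step, an arbitrary set of at most $f$ actuators loses all incoming edges, where $1\le f\le m$. Then $\theta=(2m-f)/f$.
\item[(ii)] Suppose that $\mathcal H$ contains the reverse of each of its edges. At each time-step, an arbitrary set of at most $f$ directed edges fails. For $Z\subseteq\mathcal A$, let $\kappa(Z)$ be the least number of edges whose removal leaves no path from a sensor to $Z$. Then $\theta=1$ if $\kappa(\mathcal A)\le f$, and $\theta=\infty$ if $\kappa(\{i\})>f$ for some actuator $i$. In all other cases, $1<\theta\le2m-1$.
\end{enumerate}
\end{theorem}

The upper bounds come from solutions of the dual of \eqref{eqn:shares} that are products over time. Let $Z_1,\dots,Z_r$ be disjoint sets of nodes that cover $\mathcal A$ and contain no sensor. For $S\subseteq\{1,\dots,r\}$, obtain $\mathcal H_S$ from $\mathcal H$ by deleting, for each $j\in S$, the edges that enter $Z_j$ from outside.

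\begin{lemma}
\label{lem:dual}
Let $\mu$ be a signed measure on the subsets of $\{1,\dots,r\}$, with total mass one and $\mu\{S:j\notin S\}=0$ for every $j$. If $\Sigma$ contains all sequences of graphs $\mathcal H_S$ with $\mu(S)\ne0$, then $\theta\le\|\mu\|_1:=\sum_S|\mu(S)|$.
\end{lemma}
\begin{proof}
Consider the sequence $\mathcal H_{S_0},\dots,\mathcal H_{S_{L-1}}$ and an actuator $i\in Z_j$. If $j\in S_t$ for all $t$, its final view is blind. Otherwise, let $t$ be the last time at which $j\notin S_t$. After time $t$, the nodes of $Z_j$ have exactly their neighbors inside $Z_j$, and at time $t$ they have all their neighbors in $\mathcal H$. Their measurement vertices have no parents. So the final view is determined by $t$ and $S_0,\dots,S_{t-1}$, and
\[
\phi_i(P_i[L-1])=\sum_{t=0}^{L-1}g_t(S_0,\dots,S_{t-1})\,\mathbf 1\{j\notin S_t\}\prod_{s>t}\mathbf 1\{j\in S_s\}
\]
for some functions $g_t$. Each term integrates to zero against $\mu^{\otimes L}$, as we see by summing over $S_t$ first. Integrating $1-\sum_i\phi_i$ now gives $1\le\epsilon_L\|\mu\|_1^L$.
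\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(i) For $L=1$, give the share $2/(2m-f)$ to each actuator that hears the sensor. There are between $m-f$ and $m$ of them, so $\epsilon_1\le f/(2m-f)$. Conversely, let the sets $Z_j$ be the individual actuators. Let $\mu$ spread the mass $m/f$ uniformly over the sets of size $f$, and put the mass $-(m-f)/f$ on the empty set. Lemma \ref{lem:dual} applies, with $\|\mu\|_1=(2m-f)/f$.

(ii) If $\kappa(\mathcal A)\le f$, all actuators can be kept blind forever, so $\theta=1$.

Suppose that $\kappa(Z)>f$. Consider the set of nodes that are sensors or have a non-blind view. As long as it misses $Z$, more than $f$ edges of $\mathcal H$ leave it, so it grows at each time-step. After $N$ steps, some node of $Z$ is therefore not blind. For $Z=\{i\}$, giving node $i$ the share one shows that $\epsilon_N=0$. For $Z=\mathcal A$, giving every non-blind actuator the share $1/m$ shows that $\epsilon_N<1$, and hence $\theta>1$.

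Finally, suppose that $\kappa(\{i\})\le f$ for every actuator $i$. Let $e(Z)$ be the number of edges entering a set $Z$. Then $\mathcal A$ is covered by non-empty sensor-free sets with $e(Z)\le f$. Choose such a cover $Z_1,\dots,Z_r$ with the least sum of cardinalities, so that $r\le m$. Since $\mathcal H$ is bidirectional, counting edges gives
\[
e(Z\setminus Z')+e(Z'\setminus Z)\le e(Z)+e(Z').
\]
If two sets of the cover intersected, one of them could thus be replaced by its difference with the other, contradicting minimality. So the sets are disjoint. Put mass one on each singleton $\{j\}$, and mass $1-r$ on the empty set. Lemma \ref{lem:dual} gives $\theta\le2r-1$.
\end{proof}

\begin{remark}
The threshold in (i) does not depend on the other edges of $\mathcal H$. Even when $\mathcal H$ is complete, no controller tolerates a larger pole than the static rule $u_i=-2ay/(2m-f)$, applied by each recipient of the current measurement $y$. The first model of Section \ref{sec:example} is the case $m=2$, $f=1$.
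\end{remark}

\subsection{Undecidability}
A network model is \emph{finite-state} if it is the set of label sequences of the infinite walks in a finite automaton whose transitions are labeled by communication graphs. Walks may start in any state. For such a model and a rational plant, Theorem \ref{thm:main} gives a procedure that halts whenever the plant is stabilizable. We now show that no procedure can also detect all the remaining cases.

\begin{theorem}
\label{thm:undecidable}
Fix any $a$ with $|a|>1$. No algorithm decides, given a finite-state network model on four nodes, whether the plant \eqref{eqn:example} is stabilizable over it. This remains true under the promise that either $\gamma_L=0$ for some $L$, or $\gamma^*>1$.
\end{theorem}

With two actuators, the obstruction to stabilization is a chain of graph sequences that they alternately fail to distinguish (Lemma \ref{lem:chain}). We encode the computations of a machine as rows of cells that are repeatedly subdivided (Lemma \ref{lem:rows}), and build a network whose chains are these rows (Lemma \ref{lem:network}). A chain could in principle double back and evade the rules of the computation. A reversible encoding prevents this.

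Let $\mathcal B_L$ be the bipartite multigraph with one edge for each $\sigma\in\Sigma_L$, joining $P_1[L-1]$ to $P_2[L-1]$. A \emph{crossing} is a walk between a blind view of node 1 and a blind view of node 2.

\begin{lemma}
\label{lem:chain}
If $\mathcal B_L$ has no crossing, then $\epsilon_L=0$. If it has a crossing with $\ell$ edges, then $\epsilon_L\ge1/\ell$.
\end{lemma}
\begin{proof}
In the first case, let $g=0$ on the components containing a blind view of node 1, and $g=1$ elsewhere. Take $\phi_1=g$ and $\phi_2=1-g$. In the second case $\ell$ is odd, and for any admissible shares the alternating sum of $1-\phi_1-\phi_2$ along the crossing equals one.
\end{proof}

\paragraph{Machines.} We use the following theorem of Hooper \cite{hooper}: it is undecidable whether a given Turing machine has a configuration from which it never halts, where a configuration may have any state and any infinite tape contents.

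A \emph{two-stack machine} has finitely many control states, a finite alphabet $\Gamma$, and finitely many instructions. An instruction leads from one control state to another and performs $\push_j(g)$ or $\pop_j(g)$, for a stack $j\in\{1,2\}$ and a symbol $g\in\Gamma$. A sequence of instructions is \emph{chained} if each starts in the control state in which the previous one ends. On each stack, match pushes with later pops like parentheses. A chained sequence is \emph{legal} if the two operations of every matched pair name the same symbol. Unmatched pops are unconstrained. The machine is \emph{immortal} if it has an infinite legal sequence. By K\"onig's lemma, this holds exactly when it has legal sequences of all lengths.

Immortality of two-stack machines is undecidable. Indeed, store the tape to the left of the head on stack 1, and the rest on stack 2. A Turing transition that reads $g$, writes $g'$ and moves right becomes $\pop_2(g)\,\push_1(g')$. One that moves left becomes $\pop_2(g)\,\push_2(g')\,\pop_1(h)\,\push_2(h)$, for any $h\in\Gamma$. Intermediate control states enforce these patterns. After an incomplete first pattern is discarded, an infinite legal sequence is a non-halting run whose initial tape is specified by the unmatched pops. Conversely, every non-halting run gives an infinite legal sequence.

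\paragraph{Rows.} Fix a two-stack machine. A \emph{letter} is a pair $(p,\beta)$ with $p\in\{1,2,3\}$ and $\beta\in\{0,1,2,3\}\cup\Gamma$. A \emph{cell} has one track for each stack, and each track holds a letter or the blank $\square$. An instruction $\iota$ acts on a cell by taking a \emph{carry} in $\{\bot,0,1,2,3\}$ from the left, passing a carry to the right, and producing five child cells. On the track of the stack used by $\iota$, exactly the following actions are permitted.
\begin{center}
\begin{tabular}{llll}
operation & content & carry & output\\ \hline
$\push(g)$ & $(p,\beta)$ & $\bot\to\bot$ & $(1,p)(2,\beta)(3,p)$\\
 & $\square$ & $\bot\to\bot$ & $(1,0)(2,g)(3,0)$\\ \hline
$\pop(g)$ & $\square$ & $c\to c$, any $c$ & empty\\
 & $(1,c)$, $0\le c\le3$ & $\bot\to c$ & empty\\
 & $(2,\beta)$ & $c\to c$, $1\le c\le3$ & $(c,\beta)$\\
 & $(2,g)$ & $0\to0$ & empty\\
 & $(3,c)$, $0\le c\le3$ & $c\to\bot$ & empty
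\end{tabular}
\end{center}
The other track outputs its content unchanged. Both outputs are padded with blanks to length five, which defines the children. For a given instruction and cell, the incoming carry determines the action, and \emph{the partial map from incoming to outgoing carries is injective}.

A \emph{row} is a non-empty word of cells. We write $W\xrightarrow{\iota}W'$ if the cells of $W$ can be given permitted actions whose carries agree between adjacent cells, and whose children spell $W'$. The two outermost carries are free. A \emph{derivation} is a sequence $W_0\xrightarrow{\iota_1}W_1\xrightarrow{\iota_2}\cdots$ in which $W_0$ is a single cell and the instructions are chained.

\begin{lemma}
\label{lem:rows}
An immortal machine has an infinite derivation. For any other machine, the lengths of derivations are bounded.
\end{lemma}
\begin{proof}
Fix a stack, and let $\omega_t$ be the word on its track in $W_t$, with blanks erased. Instructions for the other stack do not change this word.

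Suppose that $\iota_t$ performs $\push(g)$ on this stack, and that the track contains a blank in $W_{t-1}$. Then $\omega_t$ is a concatenation of triples $(1,p)(2,\beta)(3,p)$. The triples with $p\ne0$ encode the letters of $\omega_{t-1}$ in order. There is at least one triple with $p=0$, and all such triples have $\beta=g$.

Apply $\pop(g')$ to any row whose erased word is $\omega_t$. Blanks pass the carry unchanged, so the carry at the middle of each triple must be $p$. The pop is therefore possible if and only if $g'=g$, and it then produces the erased word $\omega_{t-1}$.

The operations on this stack between a push and its matching pop form consecutive matched pairs, with further pairs nested inside. By induction on the distance between the two operations, the erased word just before the pop equals the one just after the push, and the pop restores the word present before the push. This argument applies as long as the track contains a blank at every push.

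Every row $W_t$ with $t\ge1$ has a blank on both tracks. Hence $\iota_2,\iota_3,\dots$ is legal in every derivation, which proves the second claim.

For the first claim, start from the all-blank cell and follow an infinite legal sequence. Pushes are always possible, and matched pops are possible by the argument above. At an unmatched pop, all earlier pushes on that stack have been matched. The erased word is then empty, so this pop is also possible, and leaves it empty.
\end{proof}

\paragraph{The network.} Define an automaton with states $(q,z,o)$, where $q$ is a control state, $z$ is a cell and $o\in\{1,2\}$. A transition from $(q,z,o)$ is specified by an instruction $\iota$ starting at $q$, a permitted incoming carry $c$ for $z$, and a child $r\in\{1,\dots,5\}$. Let $c'$ be the outgoing carry.

Number the boundary points of the five children $0,\dots,5$. Assign the even points to actuator $o$, and the odd points to the other actuator. Attach to the points the following \emph{observations}:
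\[
\text{point }0:\ (\mathrm{miss},\iota,c),\qquad
\text{point }e\in\{1,2,3,4\}:\ (\mathrm{hear},q,z,o,\iota,c,e),\qquad
\text{point }5:\ (\mathrm{miss},\iota,c').
\]
The transition gives the observations at points $r-1$ and $r$ to their respective actuators. Its target consists of the control state in which $\iota$ ends, the $r$-th child, and the actuator of point $r-1$. The two observations together identify the transition, including its source state.

Number the possible observations $1,\dots,D$, and choose an integer $\tau\ge D+4$ with $|a|^\tau>5$. Replace each transition by a \emph{frame} of $\tau$ time-steps, numbered $1,\dots,\tau$, containing only the following edges.
\begin{itemize}
\item The sensor reaches an actuator at step 1 if its observation begins with ``hear''.
\item The beacon reaches an actuator at steps $1$, $2$ and $3+d$, where $d$ is the number of its observation.
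\end{itemize}
This gives a finite automaton labeled by communication graphs. Let $\Sigma$ be the set of label sequences of its infinite walks. An actuator hears the beacon at two consecutive time-steps exactly at the start of a frame.

For each actuator, the ancestors of $\Yev_3[k]$ record all its incoming edges before time $k$. Thus, after $L$ whole frames, an actuator's view is equivalent to the following data: its own $L$ observations, and all the transitions preceding the last frame, if any, in which it heard the sensor. Let $\mathcal C_L$ be the multigraph defined like $\mathcal B_{L\tau}$, but with one edge for every walk of $L$ whole frames, whether or not that walk can be continued forever.

\begin{lemma}
\label{lem:network}
A crossing in $\mathcal C_L$ gives a derivation of length $L$. An infinite derivation gives, for every $L$, a crossing with $5^L$ edges in $\mathcal B_{L\tau}$.
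\end{lemma}
\begin{proof}
Let $\mathcal C_L(\chi)$ be the part of $\mathcal C_L$ formed by the walks that start in the state $\chi$. For $L=0$, it is one edge joining two empty views, which we regard as blind. If a walk ends in $(q,z,o)$, label its edge by $z$, and direct the edge away from the view of actuator $o$.

By the description of the views, $\mathcal C_{L+1}(\chi)$ arises from $\mathcal C_L(\chi)$ as follows. Each edge $\nu\to\nu'$ is replaced, for each permitted pair $(\iota,c)$, by a directed path of five edges
\begin{equation}
(\nu;\iota,c)\longrightarrow\cdots\longrightarrow(\nu';\iota,c'),
\label{eqn:subdivide}
\end{equation}
labeled by the five children. Here $(\nu;\iota,c)$ is the view $\nu$ extended by the observation $(\mathrm{miss},\iota,c)$. It is blind exactly when $\nu$ is blind. Each of the four inner vertices is not blind, and determines the parent walk and $(\iota,c,e)$. It therefore lies on no other path \eqref{eqn:subdivide}.

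Every vertex of $\mathcal C_L(\chi)$ has at most one outgoing and one incoming edge. This is clear for $L=0$ and for inner vertices. Inductively, an edge leaving $(\nu;\iota,c)$ comes from the unique edge leaving $\nu$, with incoming carry $c$. An edge entering it comes from the unique edge entering $\nu$, with outgoing carry $c$, and injectivity determines the incoming carry.

We claim that the label words of the non-trivial directed walks between blind vertices of $\mathcal C_L(\chi)$ are exactly the rows $W_L$ of the derivations starting with the cell and control state of $\chi$. This holds for $L=0$. At level $L+1$, such a walk is a concatenation of whole paths \eqref{eqn:subdivide}. Two of these paths can be joined exactly when their parent edges are consecutive, their instructions coincide, and their carries agree. The parent edges thus form a directed walk between blind vertices, and the two label words satisfy $W_L\xrightarrow{\iota}W_{L+1}$. The control state stored in the automaton ensures that the instructions are chained. Conversely, every step of a derivation yields such a concatenation. This proves the claim.

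Now take a shortest crossing in $\mathcal C_L$. It is a simple path with no blind inner vertex. A non-blind view determines the starting state of the walk, so the crossing lies in a single $\mathcal C_L(\chi)$. By the degree bounds it is a directed path, up to reversal. The claim gives a derivation of length $L$.

Conversely, an infinite derivation gives directed walks between blind vertices with $5^L$ edges, each obtained by subdividing the previous one. Their lengths are odd, so they are crossings. Every edge in them has children at the next level, and hence extends to an infinite walk of the automaton. These crossings therefore lie in $\mathcal B_{L\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:undecidable}]
Since $a$ is fixed, the automaton can be computed from the machine. We can check whether it has an infinite walk. If it has none, the machine is not immortal, by Lemmas \ref{lem:rows} and \ref{lem:network}. Otherwise, $\Sigma$ is a finite-state network model.

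If the machine is immortal, Lemmas \ref{lem:chain}--\ref{lem:network} give $\epsilon_{L\tau}\ge5^{-L}$ for all $L$. Hence $\gamma^*\ge|a|\,5^{-1/\tau}>1$.

If it is not, choose $L\ge1$ such that there is no derivation of length $L$. Then $\mathcal C_L$ has no crossing. Suppose that $\mathcal B_{(L+1)\tau}$ had one. Each actuator can read from its view the time $k_0<\tau$ at which the first whole frame starts. So $k_0$ is the same for all edges of the crossing. Restrict their sequences to the $L$ frames starting at $k_0$. Equal views restrict to equal views, and blind views to blind views. We would obtain a crossing in $\mathcal C_L$, a contradiction. By Lemma \ref{lem:chain}, $\gamma_{(L+1)\tau}=0$.

By Theorem \ref{thm:main}, the plant is stabilizable exactly when the machine is not immortal. This property is undecidable.
\end{proof}

\begin{remark}
The corresponding estimation problem is decidable. For the uncontrolled scalar plant with $|a|>1$, a node can keep its error bounded exactly when there is a uniform bound on the time needed for a chain of messages from the sensor to reach it. For a finite-state model, this can be checked by a cycle search in the automaton, augmented with the set of nodes reached so far.
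\end{remark}

\subsection{Finite-time stabilization under joint strong-connectivity}
\label{sec:tokenproof}
The plant is \emph{jointly controllable and observable} if it is controllable from all the inputs together and observable from all the outputs together.

\begin{theorem}
\label{thm:token}
Let the plant be jointly controllable and observable. The gains in Section \ref{sec:tokenalg} can be chosen from the plant alone so that the following hold for every $T$ and every graph sequence satisfying Assumption \ref{assump}, with counters kept modulo $2N$.
\begin{enumerate}
\item[(i)] Without noise, the state and all inputs are zero for $k\ge2N(n+NT)$.
\item[(ii)] If the noise is bounded by $\delta$, then the state, inputs and estimates have norm at most $c\delta$ for $k\ge4N(n+NT)$, where $c$ depends only on the plant and $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
First regard the counters as integers. They never decrease, and the value $p+1$ is first created by the owner of $p$. Hence only the owner of the current maximum can be active. It is active for $n$ consecutive time-steps, which we call its \emph{turn}.

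After a turn, the set of nodes holding the new maximum grows in every complete window of Assumption \ref{assump}, until it contains the next owner. Consecutive turns are thus separated by fewer than $NT$ steps. A \emph{round}, consisting of the turns of nodes $1,\dots,N$ and the gaps after them, lasts at most $N(n+NT)$ steps.

If the maximum is $p>N$, every node has completed one of the turns $p-N,\dots,p-1$. So all counters lie in $[p-N+1,p]$, which is also true for $p\le N$. Residues modulo $2N$ therefore determine both comparisons and ownership.

Between turns, no input is applied, and all holders of the maximum have the same estimate. Let $\hat x$ denote this estimate between turns, and the estimate of the active node during a turn. Put $e=\hat x-x$. Without noise, both $x$ and $e$ are multiplied by $A$ at each step between turns. During the turn of node $i$,
\begin{equation}
e\leftarrow(A-\Lambda_iC_i)e,\qquad x\leftarrow(A+B_iF_i)x+B_iF_ie,
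\label{eqn:turn}
\end{equation}
where the right-hand sides use the values before the update.

Let $\mathcal U_i$ be the subspace that is unobservable from $y_1,\dots,y_i$, and let $\mathcal R_i$ be the subspace that is reachable from $u_{i+1},\dots,u_N$. These are decreasing chains of $A$-invariant subspaces, equal to $\mathbb R^n$ for $i=0$ and to $\{0\}$ for $i=N$. The pair induced by $(A,C_i)$ on $\mathcal U_{i-1}/\mathcal U_i$ is observable. The pair induced by $(A,B_i)$ on $\mathcal R_{i-1}/\mathcal R_i$ is controllable. Place all poles at zero on these quotients. This gives $\Lambda_i$ with range in $\mathcal U_{i-1}$, and $F_i$ vanishing on $\mathcal R_i$, such that
\[
(A-\Lambda_iC_i)^n\,\mathcal U_{i-1}\subseteq\mathcal U_i,\qquad (A+B_iF_i)^n\,\mathcal R_{i-1}\subseteq\mathcal R_i .
\]
The gaps between turns preserve all these subspaces, whatever their lengths. By \eqref{eqn:turn}, one round makes $e=0$, and the next makes $x=0$. This proves (i).

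With noise, $(x,e)$ follows a time-varying linear system with bounded coefficients, driven by terms of size $O(\delta)$. Every interval of length $3N(n+NT)$ contains two whole rounds, so the transition matrix over it is zero. Thus $x$, $e$ and the inputs are $O(\delta)$ from time $3N(n+NT)$ on. By the bound on the counters, each stored estimate is a value of $\hat x$ from at most $N(n+NT)$ steps earlier, propagated by $A$. This proves (ii).
\end{proof}

\begin{corollary}
Every jointly controllable and observable plant on $\mathcal V$ is stabilizable over $\Sigma$ if and only if the members of $\Sigma$ satisfy Assumption \ref{assump} with a common $T$.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem \ref{thm:token}. For necessity, take $i\ne j$ and the scalar plant with $a=2$, sole sensor $j$ and sole actuator $i$. By \eqref{eqn:theta}, $\epsilon_L<1$ for some $L$. No view $P_i[L-1]$ is then blind, so the union of any $L$ consecutive graphs contains a path from $j$ to $i$. Let $T$ be the largest of these values of $L$ over all pairs.
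\end{proof}

\section{Conclusion}
We characterized when an LTI plant with bounded noise can be stabilized by a deterministic distributed controller over a shift-invariant set of graph sequences, and identified the best decay rate. The characterization depends on what the actuators know about one another's information, which the ages of the measurements do not capture. This dependence produces finite thresholds in simple failure models, and makes the problem undecidable for finite-state models even with a scalar plant. Under joint strong-connectivity, controllability and observability, taking turns removes the difficulty.

The linear programs and the controller of Section \ref{sec:generalalg} can be very large, and we make no claim about their efficiency. Our undecidability proof also uses constraints between successive graphs. We leave open whether stabilizability is decidable under unconstrained switching among a given finite set of graphs.

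\end{document}
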